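\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}

\title{Counterfactual Learning of Stochastic Policies:\\
the Minimax Excess Risk for Every Entropy and Weight Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a policy learned from logged data depends on the size of the policy class and on the importance weights of the policy it competes with. In this paper, we determine this dependence up to universal constants. First, we introduce a counterfactual estimator that chains variance penalties across scales and chooses its own clipping thresholds. Its excess risk is bounded by an explicit integral of the entropy of the class against the tail of the comparator's weights. Second, we prove a matching lower bound against all learners, for every entropy function and every tail envelope that are at least one. Finally, we apply the result to the bound of Zenati et al.\ for continuous actions. We remove its factor $\log W$, replace $1+\sigma_*^2$ by $\sigma_*^2$, and find exactly when the rate $n^{-1/2}$ survives polynomial entropy and unbounded weights.
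\end{abstract}

\section{Introduction}

Counterfactual risk minimization (CRM) learns a policy from contexts, actions and costs recorded under a known logging policy $\pi_0$ \citep{bottou,sj}. It reweights the observed costs, clips large weights, and penalizes the variance of the resulting estimate. For stochastic policies with continuous actions, \citet[Proposition~5.1]{zenati} prove that a soft-clipped version satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:old}
L(\hat\pi^{CRM})-L(\pi^*)\lesssim
\sqrt{\frac{(1+\sigma_*^2)\log(W+e)\,(C_n+\log\frac1\delta)}{n}}
+\frac{\log(W+e)\,(C_n+\log\frac1\delta)}{n}.
\end{equation}
Here $L$ is the risk, $\sigma_*^2$ is the variance of the weight $\pi^*/\pi_0$, $W$ bounds the weights of all policies in the class, and $C_n$ is a sup-norm entropy at resolution $1/n$. The clipping threshold is tuned using $\sigma_*$.

The bound~\eqref{eq:old} multiplies one measure of coverage by one measure of complexity. We show that the two interact scale by scale. The tail of the comparator's weights distributes the standard deviation $\sigma_*$ over the scales of the class, and the correct bound integrates the square root of the entropy against this distribution. We obtain three results.
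\begin{enumerate}
\item \emph{One formula gives the minimax excess risk.} The estimator of Section~\ref{sec:est} attains the integral~\eqref{eq:gamma} without knowing the comparator's tail (Proposition~\ref{prop:up}). No learner can improve on it by more than a universal constant in the worst case (Proposition~\ref{prop:low}).
\item \emph{The leading term of~\eqref{eq:old} reduces to $\sigma_*\sqrt{(C_n+\log(2/\delta))/n}$.} With the same confidence, the learned policy is no worse than $\pi_0$. For the policy model of \citet{zenati}, the product $\log W\cdot\log n$ becomes the minimum of the two logarithms (Corollaries~\ref{cor:old} and~\ref{cor:clp}).
\item \emph{Entropy and moments determine a phase transition.} With entropy $u^{-p}$ and $r$ moments of the weights, the rate $n^{-1/2}$ is attainable exactly when $p+r/(r-1)<2$. We find the rate in the other cases too, including the power of $\log n$ on the boundary (Corollary~\ref{cor:phase}).
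\end{enumerate}

\section{Related Work}

Guarantees that involve only the coverage of the comparator are known in several settings. \citet{jin} treat deterministic classes of finite dimension, and \citet{wan} treat general risk functionals, with optimality up to logarithms. For finite classes and PAC-Bayesian comparators, \citet{gnp} and \citet{sakhi} handle unbounded weights through a smoothing parameter. \citet{ryu} remove this parameter for finite classes and obtain a variance bound, at the price of a $\log n$ term. \citet{girard} analyze a clipped and variance-penalized objective under polynomial sup-norm entropy of the log-policies. We know of no earlier bound that is sharp for general entropies and tails together.

Several of our tools come from earlier work. Variance penalization is due to \citet{mp}. Weights centered at one are used by \citet{scrm} and \citet{girard}, and falling back on the logging policy is standard in safe policy improvement \citep{thomas}. Chaining is classical \citep{dudley,talagrand}, as is truncation along the chain \citep{ossiander}. Chained empirical bounds and chained estimators appear in \citet{ab} and \citet{bm}. Nets built from a separate sample go back to \citet{bk}, and we analyze them by the double sampling of \citet{vc}. \citet{hw} find a transition between moments and entropy for least squares. What we add is the formula~\eqref{eq:gamma}, a choice of thresholds that adapts at no logarithmic cost, and the lower bound.

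\section{Modeling of Coverage and Complexity}

\subsection{Background}

We observe $n$ independent triples $(x_i,a_i,y_i)$ with law $P$. Contexts have an unknown distribution, actions follow $\pi_0(\cdot|x)$, and costs lie in $[-1,0]$. Each policy $\pi$ in the class $\Pi$ has a density $w_\pi(x,a)$ with respect to $\pi_0$, which may be unbounded. Its risk is $L(\pi)=P(yw_\pi)$, where $Pf$ denotes expectation. For measurability, we assume that $\Pi$ has a countable subset $\Pi_0$ such that each policy is the limit of a sequence in $\Pi_0$, in total variation at every context.

We write $\|\cdot\|_r$ for the norm of $L_r(P)$ and $[v]_M$ for the projection of $v$ on $[-M,M]$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\subsection{Tail Profiles and Entropy Bounds}

Our method can use either of two \emph{scores}:
\[
D_\pi=w_\pi-1\quad\text{(centered)},\qquad\qquad D_\pi=-yw_\pi\quad\text{(cost-weighted)}.
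\]
Both satisfy $\|D_\pi\|_1\le2$ and $|D_\pi-D_{\pi'}|\le|w_\pi-w_{\pi'}|$. The \emph{tail profile} of $\pi$ is
\[
q_\pi(u)=\min\big\{M\ge0:\ P\big(|D_\pi|\one\{|D_\pi|>M\}\big)\le u\big\},\qquad u>0 .
\]
Clipping at $q_\pi(u)$ thus creates a bias of at most $u$. The profile is the nonincreasing rearrangement of $|D_\pi|$ under the measure $|D_\pi|\,dP$. Hence, for $r>1$, $M\ge0$ and $u>0$,
\begin{equation}\label{eq:rearr}
\int_0^2q_\pi^{\,r-1}=P|D_\pi|^r,\qquad
P\big(|D_\pi|\,(|D_\pi|\wedge M)\,\one\{|D_\pi|>q_\pi(u)\}\big)\le\int_0^u(q_\pi\wedge M).
\end{equation}

\begin{definition}\label{def:H}
A nonincreasing function $H:(0,2)\to[1,\infty)$ is an \emph{entropy bound} for $\Pi$ if the following holds for every $u$ and every finitely supported distribution $\nu$ of contexts. Any subset of $\Pi$ whose distinct members satisfy
\begin{equation}\label{eq:sep}
\E_{x\sim\nu,\,a\sim\pi_0(\cdot|x)}\min\big\{|w_\pi-w_{\pi'}|,\ nu/H(u)\big\}>u
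\end{equation}
has at most $e^{H(u)}$ elements.
\end{definition}

Without the truncation, the left side of~\eqref{eq:sep} is twice the average total variation between $\pi$ and $\pi'$. Every bound on the packing entropy for that distance therefore qualifies, and such a bound involves neither $\pi_0$ nor $n$. The truncation lets the definition also cover the complexity $C_n$ of~\eqref{eq:old}.

Let $\bar H=H+\log(2/\delta)$. For a nonincreasing function $q\ge0$, define
\begin{equation}\label{eq:gamma}
\Gamma(q,H)=\inf_{0<\eps<2}\Bigg\{\eps+\int_\eps^2\sqrt{\frac{\bar H(u)}{n}}\;d\sigma_\eps(u)\Bigg\},
\qquad \sigma_\eps(u)=\Big(\int_\eps^{u\vee\eps}q\Big)^{1/2}.
\end{equation}
Since $\bar H$ is nonincreasing, the integral grows when $\sigma_\eps$ grows pointwise. In particular, $\Gamma$ is monotone in $q$. By~\eqref{eq:rearr}, the measure $d\sigma_\eps$ has mass at most $\|D_\pi\|_2$ when $q=q_\pi$, so
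\begin{equation}\label{eq:single}
\Gamma(q_\pi,H)\le\inf_{0<\eps<2}\Big\{\eps+\|D_\pi\|_2\sqrt{\bar H(\eps)/n}\Big\}.
\end{equation}
Note that $\|D_{\pi^*}\|_2^2$ equals $\sigma_*^2$ for the centered score and is at most $1+\sigma_*^2$ for the cost-weighted score.

\section{On Chaining for CRM}\label{sec:est}

The estimator splits the data in two. In this section and in Appendix~\ref{app:up}, $n\ge2$ denotes the size of each half, and $P_n'$ and $P_n$ are the two empirical measures. This affects only constants, because an entropy bound remains valid when $n$ decreases.

\subsection{Clipped Nets}

For $j\ge0$, set
\[
t_j=2^j\log(16/\delta),\qquad u_j=\inf\{u\in(0,2):H(u)\le t_j\},\qquad\tau_j=nu_j/t_j,
\]
with $\inf\emptyset=2$ and $u_{-1}=2$. For $v\ge0$, let $\phi_\tau(v)=\min\{1,v/\tau\}$ and $\phi_0(v)=\one\{v>0\}$. At each context, we compare policies with the pseudometric
\[
\rho_{j,x}(\pi,\pi')=\E_{a\sim\pi_0(\cdot|x)}\,\phi_{\tau_j}(|w_\pi-w_{\pi'}|).
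\]
A \emph{level-$j$ net} for $\nu$ is a maximal subset of $\Pi_0$ whose distinct members satisfy $\E_{x\sim\nu}\rho_{j,x}>t_j/n$. We choose it greedily along a fixed enumeration of $\Pi_0$.

Let $\cN_j$ be the net for the empirical distribution of the first-half contexts. Each $\pi'\in\cN_j$ receives its own threshold
\begin{equation}\label{eq:thr}
\hat M=\min\big\{M\ge0:\ P_n'F_{\pi'}(M)\le6t_j/n\big\},\qquad
F_{\pi'}(M)=\phi_{\tau_j+M}\big((|D_{\pi'}|-M)_+\big).
\end{equation}
The minimum exists because $F_{\pi'}(M)$ is continuous, nonincreasing and eventually zero in $M$. From $h=[D_{\pi'}]_{\hat M}$ we build a function $g$, a policy $\pi_g$ and a loss $\ell_g$, and we record the bound $B_g=\hat M\ge|g|$.
\begin{itemize}
\item \emph{Cost-weighted score.} Take $g=h$, $\pi_g=\pi'$ and $\ell_g=-g$. Put $L_0=0$.
\item \emph{Centered score.} At each context, compare the $\pi_0$-integrals of the positive and negative parts of $h$. Scale down the part with the larger integral until the two agree, and call the result $g$. Then $g\ge-1$ has conditional mean zero, so $\pi_g=(1+g)\pi_0$ is a policy. It lies pointwise between $\pi_0$ and $\pi'$. Take $\ell_g=yg$ and $L_0=L(\pi_0)$.
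\end{itemize}
The list $\cG_j$ contains these functions and the function $g=0$, for which $B_g=0$ and $\ell_g=0$. The policy attached to $g=0$ is any fixed member of $\Pi$ in the first case, and $\pi_0$ in the second. For both scores and all $\pi\in\Pi$,
\begin{equation}\label{eq:sandwich}
L(\pi_g)\le L_0+P\ell_g\le L(\pi)+\|g-D_\pi\|_1,\qquad|\ell_g-\ell_{g'}|\le|g-g'|.
\end{equation}

\subsection{The Chained Variance Penalty}

A \emph{chain} is a sequence $g_{-1}=0,\ g_0\in\cG_0,\dots,g_J\in\cG_J$ with $t_J\le n$. The empty chain $J=-1$ is always allowed. With $\hat V$ the unbiased sample variance on the second half, a link is charged
\[
\Omega_j(g,g')=\sqrt{\frac{6t_j\hat V(\ell_{g'}-\ell_g)}{n}}+\frac{21(B_g+B_{g'})t_j}{n}.
\]

\begin{algorithm}[h]
\KwIn{Logged data, class $\Pi$, entropy bound $H$, confidence $\delta$, choice of score.}
1. From the first half, build $\cG_j$ for every $j$ with $t_j\le n$.\\
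2. On the second half, minimize $P_n\ell_{g_J}+\sum_{j=0}^J\Omega_j(g_{j-1},g_j)$ over all chains.\\
\KwOut{The policy $\hat\pi=\pi_{g_J}$ at the end of a minimizing chain.}
\caption{Chained CRM}\label{alg}
\end{algorithm}

\begin{proposition}[Generalization bound]\label{prop:gen}
With probability at least $1-\delta/3$, every link $(g,g')$ at every level $j$ satisfies
\[
|(P_n-P)(\ell_{g'}-\ell_g)|\le\Omega_j(g,g')\lesssim\sqrt{\frac{t_j\Var(\ell_{g'}-\ell_g)}{n}}+\frac{(B_g+B_{g'})t_j}{n}.
\]
On this event, $L(\hat\pi)\le L_0$, and for every chain and every $\pi\in\Pi$,
\begin{equation}\label{eq:basic}
L(\hat\pi)-L(\pi)\le\|g_J-D_\pi\|_1+2\sum_{j=0}^J\Omega_j(g_{j-1},g_j).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:up}. Each member of a net has a single threshold, so no union bound over thresholds is needed. This is why adapting to the tail costs no logarithm.

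\section{Analysis of the Excess Risk}

We now state the main result and its converse.

\begin{proposition}[Excess risk upper bound]\label{prop:up}
Let $n\ge4$, $\delta\in(0,1)$, and let $H$ be an entropy bound for $\Pi$. Run Algorithm~\ref{alg} on two halves of size $\lfloor n/2\rfloor$, with either score. With probability at least $1-\delta$,
\[
\forall\pi^*\in\Pi,\qquad L(\hat\pi)-L(\pi^*)\lesssim\Gamma(q_{\pi^*},H).
\]
With the cost-weighted score, $\hat\pi$ belongs to $\Pi$. With the centered score, $L(\hat\pi)\le L(\pi_0)$ on the same event.
\end{proposition}

\begin{proposition}[Matching lower bound]\label{prop:low}
Let $q,H:(0,2)\to[1,\infty)$ be nonincreasing, $n\ge1$ and $0<\delta<1/16$. There exist a context distribution, a logging policy on an interval of actions, and a class $\Pi$ such that:
\begin{enumerate}
\item[(i)] $H$ is an entropy bound for $\Pi$, even without the truncation in~\eqref{eq:sep};
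\item[(ii)] every $\pi\in\Pi$ has centered profile at most $q$ and cost-weighted profile at most $2q$;
\item[(iii)] for every learner, there is a distribution of costs under which, with probability greater than $\delta$,
\[
L(\hat\pi)-\min_{\pi\in\Pi}L(\pi)\gtrsim\Gamma(q,H).
\]
\end{enumerate}
The learner may be randomized, may know the context distribution, and may return policies outside $\Pi$.
\end{proposition}

The proofs are in Appendices~\ref{app:up} and~\ref{app:low}. Since $\Gamma(2q,H)\le\sqrt2\,\Gamma(q,H)$, both versions of the algorithm are minimax optimal for all these envelopes at once. The next three corollaries are proved in Appendix~\ref{app:cor}. The first uses the complexity $C_n(\Pi,M)$ of \citet{zenati}, whose definition is recalled there.

\begin{corollary}\label{cor:old}
Suppose that all weights are at most $W$, and fix any $M\ge1$. There is an entropy bound, depending only on $n$, $M$, $W$ and $C_n(\Pi,M)$, for which the centered estimator satisfies, with probability $1-\delta$ and for all $\pi^*\in\Pi$,
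\[
L(\hat\pi)-L(\pi^*)\lesssim\sigma_*\sqrt{\frac{C_n(\Pi,M)+\log(2/\delta)}{n}}+\frac{M\log(W+e)}{n}.
\]
The cost-weighted estimator satisfies the same bound with $\sqrt{1+\sigma_*^2}$ in place of $\sigma_*$.
\end{corollary}

The counterfactual loss predictor (CLP) class of \citet{zenati} consists of the Gaussian policies $\cN(\mu_\beta(x),\varsigma^2I)$ with
\[
\mu_\beta(x)=\sum_{i=1}^m\bar a_i\,\frac{\exp(-\gamma\langle\beta,\psi(x,\bar a_i)\rangle)}{\sum_{k=1}^m\exp(-\gamma\langle\beta,\psi(x,\bar a_k)\rangle)}.
\]
The anchors $\bar a_i$ have norm at most $R$, and the feature map $\psi$ takes values in $\mathbb R^d$.

\begin{corollary}\label{cor:clp}
Let $\Pi$ be the CLP class with $\beta$ ranging over any subset of $\mathbb R^d$, and let $A=41(2+m^2R/\varsigma)$. Then $H(u)=d\log(A/u)$ is an entropy bound. With either score, with probability $1-\delta$ and for all $\pi^*\in\Pi$,
\[
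L(\hat\pi)-L(\pi^*)\lesssim\sqrt{\frac{v\,\big(d\log(A\min\{W_*/v,\,n\})+\log(2/\delta)\big)}{n}},
\]
where $v=1+\sigma_*^2$ is assumed finite and $W_*=\|w_{\pi^*}\|_\infty$ may be infinite.
\end{corollary}

This requires no bound on $\beta$, $\gamma$, $\psi$ or $1/\pi_0$. Among classes with this entropy, the remaining logarithm cannot be removed (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:phase}
Fix $p>0$, $r>1$, $K\ge4$ and $\delta<1/16$, and let $r'=r/(r-1)$. Consider all problems with entropy bound $(2/u)^p$ and all comparators with $P|w_{\pi^*}-1|^r\le K$. As $n\to\infty$, the smallest excess risk that can be guaranteed with probability $1-\delta$ is of order
\[
\begin{cases}
n^{-1/2}&\text{if }p+r'<2,\\
n^{-1/2}(\log n)^{(1+p)/2}&\text{if }p+r'=2,\\
n^{-1/(p+r')}&\text{if }p+r'>2.
\end{cases}
\]
Algorithm~\ref{alg} attains these rates without knowing $r$ or $K$.
\end{corollary}

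In particular, a bound on $\sigma_*$ alone gives the rate $n^{-1/(2+p)}$, however small $p$ is.

\paragraph{Comparison with related work}
To prove~\eqref{eq:old}, \citet{zenati} choose $M$ so that $M\log(W+e)(C_n+\log(30/\delta))/n$ is at most of the order of its right side. Corollary~\ref{cor:old} with this $M$ therefore implies~\eqref{eq:old} for our estimator. One may also take $M=1$, which needs no knowledge of $\sigma_*$.

For a finite class, \eqref{eq:single} gives $\sigma_*\sqrt{t/n}$ with $t=\log(2|\Pi|/\delta)$, and there is no lower-order term. The cost-weighted estimator satisfies each of the bounds
\begin{equation}\label{eq:finite}
\inf_{\lambda>0}\Big\{\lambda P\frac{D_{\pi^*}^2}{1+\lambda D_{\pi^*}}+\frac t{\lambda n}\Big\}
\qquad\text{and}\qquad
\sqrt{\frac{t\Var(D_{\pi^*})}{n}}+\frac{t\,|L(\pi^*)|}{n}
\end{equation}
up to constants (Appendix~\ref{app:cor}). The first is the bound of \citet{sakhi} at its best smoothing parameter. The second is the variance bound of \citet{ryu} without its $\log n$. The results of \citet{girard} and the PAC-Bayesian bounds use other measures of complexity and are not contained in ours. The sup-norm on log-policies, in particular, is stronger than total variation and can give better exponents when it applies.

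\section{Conclusion and Discussion}

We have determined the minimax excess risk of counterfactual learning in terms of the entropy of the class and the tail of the comparator's weights. The result has three limits. The lower bound concerns the worst class with a given entropy, so a particular class such as CLP may be easier. It assumes $q\ge1$, so it does not address comparators very close to $\pi_0$. Finally, the nets can be exponentially large, and we do not know an efficient method with the same guarantee.

\appendix
\bigskip\noindent
Appendix~\ref{app:up} proves the upper bounds, Appendix~\ref{app:low} proves the lower bound, and Appendix~\ref{app:cor} derives the explicit rates.

\section{Proofs of the Upper Bounds}\label{app:up}

We use $\sum_je^{-t_j}\le\delta/15$ throughout. If $X$ is a sum of independent $[0,1]$-valued variables, Markov's inequality for $e^{\pm X}$ shows that each of
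\begin{equation}\label{eq:ch}
X\le2\E X+t,\qquad X\ge\tfrac12\E X-t
\end{equation}
holds with probability at least $1-e^{-t}$.

\subsection{Approximation by the Lists}

\begin{lemma}\label{lem:net}
A level-$j$ net for a finitely supported $\nu$ has at most $e^{t_j}$ elements. For every $\pi\in\Pi$, it contains some $\pi'$ with $\E_\nu\rho_{j,x}(\pi,\pi')\le t_j/n$.
\end{lemma}

\begin{proof}
If $u_j=2$, all distances are at most $2/\tau_j=t_j/n$, and the net is a singleton. Otherwise, take a finite subset of the net. By monotone convergence, its strict separation persists when $\tau_j$ is replaced by $nu/t_j$, for $u>u_j$ close to $u_j$. As $H(u)\le t_j$, this implies~\eqref{eq:sep}, which gives the size bound. The second claim holds on $\Pi_0$ by maximality. It extends to $\Pi$ by Fatou's lemma, since the net is finite and $\phi_{\tau_j}$ is lower semicontinuous.
\end{proof}

\begin{lemma}\label{lem:list}
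Fix $\pi\in\Pi$, a level $j$ and $M\ge0$. Put $\eta=u_j+Mt_j/n$ and suppose that $P(|D_\pi|-M)_+\le\eta$. With probability at least $1-5e^{-t_j}$, some $g\in\cG_j$ satisfies
\[
B_g\le M,\qquad\|g-D_\pi\|_1\le142\,\eta .
\]
\end{lemma}

\begin{proof}
We drop the index $j$, so that $\eta=(\tau+M)t/n$. Let $x_1',\dots,x_n'$ be the first-half contexts. Let $\pi'\in\cN$ be given by Lemma~\ref{lem:net}, chosen as a function of these contexts only. Write $\xi=\phi_\tau(|w_\pi-w_{\pi'}|)$ and $f(x)=\rho_x(\pi,\pi')$. Then $\sum_if(x_i')\le t$ and $P\xi=Pf$.

\emph{Step 1: $nP\xi\le24t$ with probability at least $1-2e^{-t}$.}
Draw independent contexts $x_1'',\dots,x_n''$, and set $Z(f)=\sum_i(f(x_i'')-2f(x_i'))$. If $nPf>24t$, then~\eqref{eq:ch} gives $Z(f)\ge9t$ with conditional probability at least $1/2$.

Apply Lemma~\ref{lem:net} to the empirical distribution of the $2n$ pooled contexts. By the triangle inequality, its net contains a policy $\tilde\pi$ such that $\tilde f(x)=\rho_x(\pi,\tilde\pi)$ is within $2t$ of $f$ in the $\ell_1$ norm of the pooled sample. Thus $Z(f)\ge9t$ implies $Z(\tilde f)\ge5t$.

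The pooled net is unchanged when the pairs $(x_i',x_i'')$ are swapped independently at random. For $v,v'\in[0,1]$,
\[
\tfrac12\big(e^{\frac25(v-2v')}+e^{\frac25(v'-2v)}\big)\le1,
\]
because the left side is convex and the inequality holds at the four corners. For each member of the net, $Z(\tilde f)\ge5t$ therefore has probability at most $e^{-2t}$ over the swaps. A union bound over at most $e^t$ members completes the step.

\emph{Step 2: the threshold $\hat M$ of $\pi'$.}
We have $|F_\pi(M')-F_{\pi'}(M')|\le\xi$ for all $M'$, and the hypothesis gives $nPF_\pi(M)\le t$. Apply~\eqref{eq:ch} twice, the first time conditionally on the contexts. With probability at least $1-2e^{-t}$,
\[
nP_n'\xi\le3t,\qquad nP_n'F_\pi(M)\le3t .
\]
By~\eqref{eq:thr}, this yields $\hat M\le M$ and $nP_n'F_\pi(\hat M)\le9t$.

Let $M^-$ be the smallest $M'\ge0$ with $nPF_\pi(M')\le22t$. If $M^->0$, equality holds at $M^-$ by continuity. Then $nP_n'F_\pi(M^-)\ge10t$ with probability at least $1-e^{-t}$, which forces $\hat M\ge M^-$. In either case, $nPF_\pi(\hat M)\le22t$.

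\emph{Step 3: the error.}
For $h=[D_{\pi'}]_{\hat M}$, the first two steps give
\begin{align*}
\|h-D_\pi\|_1&\le P\big(|w_\pi-w_{\pi'}|\wedge2M\big)+P\big((|D_\pi|-\hat M)_+\wedge M\big)+P(|D_\pi|-M)_+\\
&\le(\tau+M)\big(2P\xi+PF_\pi(\hat M)\big)+\eta\le71\eta .
\end{align*}
For the cost-weighted score, $g=h$. For the centered score, $\E[D_\pi|x]=0$, so the rescaling satisfies
\[
\E\big[|g-h|\,\big|\,x\big]=\big|\E[h|x]\big|\le\E\big[|h-D_\pi|\,\big|\,x\big].
\]
It therefore at most doubles the error.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}

Condition on the first half. Level $j$ has at most $(e^{t_j/2}+1)(e^{t_j}+1)\le e^{2t_j}$ links. For one of them, put $f=\ell_{g'}-\ell_g$, $B=B_g+B_{g'}\ge|f|$ and $s=3t_j$. Bernstein's inequality and \citet[Theorem~10]{mp} give, respectively,
\[
|(P_n-P)f|\le\sqrt{\frac{2s\Var f}{n}}+\frac{2Bs}{3n},\qquad
\Big|\sqrt{\hat V(f)}-\sqrt{\Var f}\Big|\le2B\sqrt{\frac{2s}{n-1}}\le4B\sqrt{\frac sn},
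\]
each with probability at least $1-2e^{-s}$. Since $4\sqrt2+2/3\le7$, both bounds on $\Omega_j$ follow. The total failure probability is at most $4\sum_je^{-t_j}\le\delta/3$.

Summing over links shows that the objective of any chain lies between $P\ell_{g_J}$ and $P\ell_{g_J}+2\sum_j\Omega_j$. With~\eqref{eq:sandwich}, this proves~\eqref{eq:basic}. The empty chain has objective zero, so $L(\hat\pi)\le L_0$.\qed

\subsection{Proof of Proposition~\ref{prop:up}}

\emph{Step 1: a discrete form of $\Gamma$.}
For $u\in(0,2)$, let $k$ be the largest index with $u_{k-1}>u$. Either $k=0$ or $H(u)>t_k/2$. Moreover, $H(u)\le t_k$ unless $u=u_k$. Hence
\begin{equation}\label{eq:geo}
\sum_{j\ge0:\,u_{j-1}>u}\sqrt{t_j}\lesssim\sqrt{\bar H(u)},
\end{equation}
and the reverse inequality holds outside a countable set. Integrating against the atomless measure $d\sigma_\eps$ gives
\begin{equation}\label{eq:Sigma}
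\Sigma(\eps):=\sum_{j\ge0}\sqrt{t_j/n}\;\sigma_\eps(u_{j-1})\asymp\int_\eps^2\sqrt{\bar H/n}\;d\sigma_\eps .
\end{equation}

\emph{Step 2: choice of a chain.}
Fix $\pi\in\Pi$ and $\eps\in(0,2)$. Write $D=D_\pi$, $q=q_\pi$ and $\Lambda=\eps+\Sigma(\eps)$. If $\|D\|_1\le4\Lambda$, the empty chain in~\eqref{eq:basic} bounds the excess risk by $4\Lambda$. Assume now that $\|D\|_1>4\Lambda$. The definition of $q$ then gives $q(2\Lambda)\ge\|D\|_1-2\Lambda>2\Lambda$.

Let $J\ge0$ be the first index with $u_J\le2\Lambda$. Then $\sigma_\eps(u_{J-1})^2\ge\Lambda q(2\Lambda)$. The $J$th term of $\Sigma(\eps)$ is at most $\Lambda$, so
\[
q(2\Lambda)\le n\Lambda/t_J,\qquad\text{and in particular}\qquad t_J\le n.
\]
Set $M_j=q(u_j)$ for $-1\le j<J$ and $M_J=2n\Lambda/t_J$. Thus $0=M_{-1}\le M_0\le\dots\le M_J$. We have $P(|D|-M_j)_+\le u_j$ for $j<J$, and $P(|D|-M_J)_+\le2\Lambda=M_Jt_J/n$. By Lemma~\ref{lem:list}, with probability at least $1-\delta/3$ there is a chain with
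\[
B_{g_j}\le M_j,\qquad\|g_j-D\|_1\lesssim u_j+\Lambda\qquad(0\le j\le J).
\]

\emph{Step 3: the variance of the links.}
For $j<J$, monotonicity of $q$ gives $M_ju_j\le M_j\eps+\sigma_\eps(u_j)^2$. Also $M_Ju_J\le2M_J\Lambda$. Since $|g_j|\le M_j$, for $-1\le j\le J$ we get
\[
\|g_j-[D]_{M_j}\|_2^2\le2M_j\|g_j-D\|_1\lesssim\sigma_\eps(u_j)^2+M_J\Lambda .
\]
By~\eqref{eq:rearr}, for $0\le j\le J$,
\[
\|[D]_{M_j}-[D]_{M_{j-1}}\|_2^2\le\int_0^{u_{j-1}}(q\wedge M_j)\le\sigma_\eps(u_{j-1})^2+M_J\Lambda .
\]
It follows that $\|g_j-g_{j-1}\|_2\lesssim\sigma_\eps(u_{j-1})+\sqrt{M_J\Lambda}$. On the event of Proposition~\ref{prop:gen},
\[
\Omega_j(g_{j-1},g_j)\lesssim\sqrt{t_j/n}\;\sigma_\eps(u_{j-1})+\Lambda\sqrt{t_j/t_J}.
\]
These terms sum to $O(\Lambda)$, and $\|g_J-D\|_1\lesssim\Lambda$.

\emph{Step 4: conclusion.}
By Proposition~\ref{prop:gen}, there is a universal $C$ such that $L(\hat\pi)\le\min\{L_0,L(\pi)+C\Lambda\}$ with probability at least $1-\delta$. The right side is deterministic, and $\hat\pi$ depends on neither $\pi$ nor $\eps$. The distribution function of $L(\hat\pi)$ is right-continuous, so we may take the infimum over $(\pi,\eps)$ at the same confidence.\qed

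\section{Proof of the Lower Bound}\label{app:low}

We first choose a cost gap $\Delta(u)$ for each scale $u$, so that the information in the data about the scales above $u$ does not exceed $\bar H(u)$.

\begin{lemma}\label{lem:dual}
There is a nonincreasing $\Delta:(0,2)\to[0,1]$ such that
\[
\int_0^2\Delta\gtrsim\Gamma(q,H),\qquad n\int_u^2\Delta^2/q\le\bar H(u)\quad\text{for all }u\in(0,2).
\]
\end{lemma}

\begin{proof}
Let $\eps=\Gamma(q,H)/2\in(0,1]$. By~\eqref{eq:gamma} and~\eqref{eq:Sigma}, $\Sigma(\eps)\gtrsim\eps$. If $n\eps\le q(\eps)\bar H(\eps)$, take $\Delta=\one_{(0,\eps]}$. Otherwise, put $\tilde q=q\wedge q(\eps)$. For each $j$ with $u_{j-1}>\eps$, let
\[
v_j=\int_0^{u_{j-1}}\tilde q=\eps q(\eps)+\sigma_\eps(u_{j-1})^2,\qquad
\Delta^{(j)}=\sqrt{\frac{t_j}{nv_j}}\;\tilde q\,\one_{(0,u_{j-1})}.
\]
These functions are nonincreasing and satisfy
\[
\int\Delta^{(j)}\ge\sqrt{t_j/n}\,\sigma_\eps(u_{j-1}),\qquad
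n\int(\Delta^{(j)})^2/q\le t_j,\qquad
\Delta^{(j)}\le\sqrt{t_j/\bar H(\eps)}.
\]
By~\eqref{eq:geo} and Minkowski's inequality, $\Delta=c\sum_j\Delta^{(j)}$ works for a small universal $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
We use a large universal integer $l_0\ge2$ and a small universal $\kappa\le1/4$, chosen after $l_0$.

\emph{Step 1: scales and blocks.}
For $l\ge l_0$, set
\[
m_l=2^{-l-2},\quad q_l=q(2^{-l}),\quad h_l=H(2^{-l}),\quad\Delta_l=\Delta(2^{1-l}),\quad\iota_l=nm_l\Delta_l^2/q_l .
\]
Lemma~\ref{lem:dual} and monotonicity give
\[
\sum_{l'=l_0}^{l}\iota_{l'}\le\tfrac14\big(h_l+\log(2/\delta)\big),\qquad
\sum_{l\ge l_0}m_l\Delta_l\ge\tfrac18\int_0^{2^{2-l_0}}\Delta\gtrsim\Gamma(q,H).
\]
Call $l$ \emph{low} if $h_l<4^{l_0}\log(2/\delta)$. Any other scale satisfies $\sum_{l'\le l}\iota_{l'}\le h_l/2$, and we call it \emph{rich} if $h_l\ge l^2$ and \emph{poor} if $h_l<l^2$. Choose a finite set $\cL$ of scales, all of one type, with
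\[
G:=\kappa\sum_{l\in\cL}m_l\Delta_l\gtrsim\Gamma(q,H).
\]
Partition $\cL$ into blocks $b$, each with two positive integers $N_b$ and $s_b$.
\begin{itemize}
\item Low scales form one block, with $N_b=s_b=1$.
\item Each rich scale $l$ is a block, with $s_b=\lfloor l/2\rfloor$ and $N_b=1+\lfloor\iota_l/s_b\rfloor$.
\item The poor scales with $4^k\le h_l<4^{k+1}$ form a block, with $N_b=s_b=2^{k-1}$. Here $k\ge l_0$.
\end{itemize}
For every $l\in\cL$, with block $b(l)$,
\begin{equation}\label{eq:blocks}
s_{b(l)}\le l/2,\qquad\sum_{b:\,\min b\le l}N_bs_b\le h_l .
\end{equation}
Indeed, the sum equals $1$ for low scales and is at most $h_l/2+l(l+1)/4$ for rich scales. For poor scales it is at most $4^k$, and $2^k\le\sqrt{h_l}<l$. Rich and poor blocks also satisfy $\sum_{l\in b}\iota_l\le8N_bs_b$.

\emph{Step 2: the class.}
Contexts are uniform on $[0,1)$. The actions are a default action and the cells $(l,k)$ with $l\in\cL$ and $1\le k\le2^{s_{b(l)}}$. To obtain continuous actions, replace each by a unit interval on which densities and costs are constant. The logging policy gives mass $m_l/q_l$ to each cell $(l,k)$ and the rest to the default action. The cells have total mass at most $\sum_{l\ge2}2^{-l/2-2}<1/2$.

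A parameter $\omega$ has coordinates $\omega_{b,i}\in\{1,\dots,2^{s_b}\}$ for $0\le i<N_b$. At context $x$, the \emph{good cell} of a scale $l\in b$ is $(l,\omega_{b,\lfloor N_bx\rfloor})$. The policy $\pi_\omega$ gives mass $m_l$ to the good cell of each scale and the rest to the default action. Let $\Pi=\{\pi_\omega\}$.

To check (i), consider two parameters that agree on all blocks containing a scale with $2^{-l}>u$. At every context, their policies are within $2\sum_{2^{-l}\le u}m_l\le u$ in $L_1$. By~\eqref{eq:blocks}, these blocks have at most $2^{H(u)}$ configurations.

To check (ii), note that the weight is $q_l$ on a good cell and lies in $[0,2]$ elsewhere. Hence $|w-1|>q(u)$ or $w>2q(u)$ can occur only on good cells with $2^{-l}<u$. These have $\pi_\omega$-mass at most $u$.

\emph{Step 3: the costs.}
Under $\omega$, let $-y$ be Bernoulli with mean $1/2+\theta_\omega(x,a)$. Here $\theta_\omega$ is $\kappa\Delta_l$ on the good cell of scale $l$, $-\kappa\Delta_l$ on its other cells, and $0$ on the default action. The \emph{gain} of a policy $\pi$ is $\E_\pi\theta_\omega=-L(\pi)-1/2$. The gain of $\pi_\omega$ is $G$.

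Bernoulli laws $Q,Q'$ with means $v,v'\in[1/4,3/4]$ satisfy $\E_Q(dQ/dQ')^5\le1+C(v-v')^2$, by Taylor's formula. Write $\mathbb P_\omega$ for the law of the data. If $\omega$ and $\omega'$ differ in one coordinate of block $b$, their costs differ on two cells of each scale in $b$, and on a fraction $1/N_b$ of the contexts. Therefore
\begin{equation}\label{eq:lr}
\E_\omega\Big(\frac{d\mathbb P_\omega}{d\mathbb P_{\omega'}}\Big)^5\le\exp\Big(\frac{8C\kappa^2}{N_b}\sum_{l\in b}\iota_l\Big).
\end{equation}

\emph{Step 4: low scales.}
There are two parameters, and every policy has opposite gains under them. By~\eqref{eq:lr} and Jensen's inequality, their Kullback--Leibler divergence is at most $\frac12\log(1/\delta)$ when $\kappa$ is small. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma~2.6]{tsybakov}. Under one of the parameters, the learner's gain is thus nonpositive with probability at least $\sqrt\delta/4>\delta$. Its excess risk is then at least $G$.

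\emph{Step 5: rich and poor scales.}
Draw $\omega$ uniformly. The likelihood factorizes over its coordinates. Call a coordinate \emph{exposed} if the posterior probability of its true value exceeds $1/8$. In that event, the likelihood of the true value exceeds $(2^{s_b}-1)/7$ times the average likelihood of the other values.

For small $\kappa$, the right side of~\eqref{eq:lr} is at most $2^{s_b}$. Markov's inequality and the convexity of $z\mapsto z^{-5}$ then give
\begin{equation}\label{eq:exposed}
\mathbb P\big((b,i)\text{ is exposed}\big)\le\Big(\frac7{2^{s_b}-1}\Big)^52^{s_b}\le14^5\,2^{-4s_b}.
\end{equation}

Let $T=\E_{\hat\pi}|\theta_\omega|$. Since $|\theta_\omega|$ does not depend on $\omega$, $T$ is determined by $\hat\pi$. Let $X''$ and $X'$ be the contributions to $T$ of the good cells with exposed and unexposed coordinates, respectively. The learner's gain is $2X'+2X''-T$.

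Given the data and $\hat\pi$, each cell is good and unexposed with probability at most $1/8$. The conditional mean of $X'$ is thus at most $T/8$, and $\mathbb P(X'>T/2)\le1/4$. For $X''$, \eqref{eq:exposed} gives
\[
\E X''\lesssim\kappa\sum_{l\in\cL}\Delta_l2^{-2l}\lesssim2^{-l_0}G\quad\text{(rich)},\qquad
\mathbb P(X''>0)\lesssim\sum_{k\ge l_0}2^{k-2^{k+1}}\quad\text{(poor)},
\]
with constants independent of $l_0$. For large $l_0$, we get $\mathbb P(X''>G/4)\le1/4$ in both cases.

With probability at least $1/2$, the gain is therefore at most $G/2$ and the excess risk is at least $G/2$. The same holds for some fixed $\omega$.
\end{proof}

\section{Derivation of the Explicit Rates}\label{app:cor}

\paragraph{Proof of Corollary~\ref{cor:old}.}
The soft clipping of \citet{zenati} is $\zeta(w)=w$ for $w\le M$ and $\zeta(w)=\alpha\log(w+\alpha-M)$ otherwise, where $\alpha\log\alpha=M$. Put $S=\zeta(W)\le(M+e)\log(W+e)$. The number $e^{C_n}$ is the largest covering number of $\{1+y\zeta(w_\pi)/S:\pi\in\Pi\}$ at radius $1/n$, in the sup-norm on $2n$ triples with $y\in[-1,0]$.

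Set $H(u)=2C_n+1$ for $u\ge12S/n$, and $H(u)=\max\{n,2C_n+1\}$ for smaller $u$. In the second range, no pair satisfies~\eqref{eq:sep}. In the first, take a pair that does, and let $E=\{|\zeta(w_\pi)-\zeta(w_{\pi'})|>2S/n\}$. Since $\zeta'(w)\ge1/(1+w)$, outside $E$ we have
\[
|w_\pi-w_{\pi'}|\le(1+w_\pi+w_{\pi'})\,2S/n .
\]
The right side has mean $6S/n\le u/2$. So~\eqref{eq:sep} forces $E$ to have probability greater than $H(u)/(2n)$, and $2n$ independent draws miss $E$ with probability at most $e^{-H(u)}$.

Suppose there were $e^{C_n}+1$ separated policies. They form at most $2e^{2C_n}<e^{H(u)}$ pairs, so some sample meets all the corresponding sets $E$. With $y=-1$, their functions are then more than $2/n$ apart, which contradicts the definition of $C_n$. Thus $H$ is an entropy bound. Apply~\eqref{eq:single} with $\eps=12S/n$; the claim is trivial if this is at least $2$.\qed

\paragraph{Proof of Corollary~\ref{cor:clp}.}
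At a given context, let $s_i$ and $s_i'$ be the softmax weights of $\beta$ and $\beta'$, and let $f_{ik}=s_i/(s_i+s_k)$. Then
\[
s_i-s_i'=\sum_{k\ne i}(s_is_k'-s_i's_k)=\sum_{k\ne i}(s_i+s_k)(s_i'+s_k')(f_{ik}-f_{ik}').
\]
By Pinsker's inequality, the $L_1$ distance between the two Gaussians is at most $\|\mu_\beta-\mu_{\beta'}\|/\varsigma\le(R/\varsigma)\sum_{i,k}|f_{ik}-f_{ik}'|$.

As a function of $(x,i,k)$, $f$ is the logistic transform of a linear function of $\beta$. These functions have pseudo-dimension at most $d$. Their $L_1$ packing number at radius $\eta\le1$ is at most $e(d+1)(2e/\eta)^d$ under any probability measure \citep[Corollary~3]{haussler}. Taking $(i,k)$ uniform and $\eta=u/(2+m^2R/\varsigma)$ gives the entropy bound.

Inequality~\eqref{eq:single} with $\eps=1/n$ gives the claim with $\log(An)$. If $W_*<\infty$, both scores satisfy $\sigma_\eps(u)^2\le\min\{v,W_*u\}$. Put $\bar u=v/W_*\le1$ and let $\eps\to0$. By Jensen's inequality,
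\[
\Gamma\le\int_0^{\bar u}\sqrt{\bar H(u)/n}\;d\sqrt{W_*u}\le\sqrt{v\big(d\log(A/\bar u)+2d+\log(2/\delta)\big)/n}.\qquad\qed
\]

\paragraph{Sharpness of the logarithm.}
Let $q=Q\ge1$ on $(0,\bar u)$, where $\bar u\le1$, and $q=1$ elsewhere. Treating $\eps\le\bar u/2$ and $\eps>\bar u/2$ separately gives
\begin{equation}\label{eq:spike}
\Gamma(q,H)\ge\min\Big\{\bar u/2,\ \sqrt{Q\bar uH(\bar u)/(2n)}\Big\}.
\end{equation}
For $W\ge v\ge1$, take $\bar u=\max\{v/W,n^{-1/3}\}$, $Q=v/\bar u$ and $H(u)=d\log(A/u)$. The policies of Proposition~\ref{prop:low} then have $\sigma_*^2\le v+2$ and weights at most $W+1$. Once $n$ is large in terms of $(v,d,A)$, the lower bound is at least of order $\sqrt{vd\log(A\min\{W/v,n\})/n}$.

\paragraph{Proof of Corollary~\ref{cor:phase}.}
Constants may now depend on $p,r,K,\delta$. Let $q$ be the centered profile of the comparator, and put $c_l=2^{-l}q(2^{-l})^{r-1}$. By~\eqref{eq:rearr}, $\sum_{l\ge0}c_l\le2K$. On $[2^{-l},2^{1-l}]$, the function $\sigma_\eps$ increases by at most $(2^{-l}q(2^{-l}))^{1/2}$. With $\eps=2^{-k}$,
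\[
\Gamma\lesssim2^{-k}+n^{-1/2}\sum_{l=0}^k2^{l(p+r'-2)/2}\,c_l^{(r'-1)/2}.
\]
If $p+r'<2$, the sum is bounded and we let $k\to\infty$. If $p+r'>2$, take $2^{k}\asymp n^{1/(p+r')}$. If $p+r'=2$, take $2^k\asymp n$. The exponent of $c_l$ is then $(1-p)/2$, and H\"older's inequality bounds the sum by a multiple of $(\log n)^{(1+p)/2}$.

For the lower bounds, we apply Proposition~\ref{prop:low} to envelopes with $\int_0^2q^{r-1}\le4$. If $p+r'<2$, use~\eqref{eq:spike} with $Q=\bar u=1$. If $p+r'>2$, use it with $\bar u=n^{-1/(p+r')}$ and $Q=\bar u^{1-r'}$. If $p+r'=2$ and $n\ge6$, take
\[
q(u)=\max\big\{1,\ \big((u\vee n^{-1})\log n\big)^{1-r'}\big\}.
\]
It suffices to consider $\eps\le n^{-1/4}$. For $u\ge2n^{-1/4}$, we have $\sigma_\eps(u)^2\ge uq(u)/2\ge u^p(\log n)^{p-1}/2$. Integration by parts gives
\[
\int_\eps^2\sqrt H\,d\sigma_\eps\gtrsim\int_{2n^{-1/4}}^2\sigma_\eps(u)\,u^{-1-p/2}\,du\gtrsim(\log n)^{(1+p)/2}.\qquad\qed
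\]

\paragraph{Proof of the bounds~\eqref{eq:finite}.}
Use $H=\max\{1,\log|\Pi|\}$, and write $D=-yw_{\pi^*}$. For the first bound, let $\eps$ decrease to $P(D\one\{\lambda D>1\})$. Then $\sigma_\eps(2)^2\le P(D^2\one\{\lambda D\le1\})$, so $\Gamma\lesssim P\min\{D,\lambda D^2\}+t/(\lambda n)$. Conclude with $\min\{D,\lambda D^2\}\le2\lambda D^2/(1+\lambda D)$.

For the second, assume $\Var D<\infty$ and let $J$ be the first level with $t_J\ge H$. Then $u_J=0$ and $t_J\asymp t$. The claim is trivial if $t_J>n$, since the excess risk is at most $PD=|L(\pi^*)|$. Otherwise, put $M=PD+\sqrt{n\Var(D)/t_J}$. The inequality $(z-c)_+\le z^2/(4c)$ for $c>0$ gives $P(D-M)_+\le Mt_J/n$.

Lemma~\ref{lem:list} provides $g\in\cG_J$ with $B_g\le M$ and $\|g-D\|_1\lesssim Mt_J/n$. Hence
\[
\Var g\le2\Var[D]_M+2\|g-[D]_M\|_2^2\lesssim\Var D+M^2t_J/n .
\]
Proposition~\ref{prop:gen}, applied to the chain $(0,\dots,0,g)$, gives the claim with probability at least $1-\delta$.\qed

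\end{document}
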